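# Clock Capacity and Zooming in Memory-Limited Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that chooses its own batch boundaries can keep information in the clock. Lyu and Huang (2026) used this to attain the worst-case regret of Lipschitz bandits, up to logarithms, with one bit of memory. We show that their result does not extend to zooming regret. On instances of zooming dimension zero in $[0,1]^d$, unrestricted learners have regret $\widetilde O(\sqrt T)$. With one bit and $B$ batches, the minimax regret is

$$
\widetilde\Theta\Big(T\Big[B^{-1/2}\vee (BT)^{-\frac1{d+3}}\vee T^{-\frac{2d+1}{d(d+4)}}\Big]\Big).
$$

The lower bound already holds for functions with a single sharp peak. We also determine the regret with at least $\frac12\log_2T$ bits and at least polylogarithmically many batches. For $d\ge5$, regret $\widetilde O(\sqrt T)$ takes $(\frac d2-2+\frac1{d+1})\log_2T$ bits to leading order, against $\frac d2\log_2T$ with fixed boundaries.

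## 1 Introduction

The difficulty of a Lipschitz bandit is governed by its zooming dimension $z\le d$, which measures the size of its near-optimal sets. Regret $\widetilde O(T^{(z+1)/(z+2)})$ is attainable (Kleinberg et al., 2008; Bubeck et al., 2011), even with $O(\log T)$ bits of memory (Zhu and Huang, 2025).

Lyu and Huang (2026) showed that a single bit suffices for the full class $z=d$, provided the learner chooses its batch boundaries adaptively. Their policy recovers its working variables from the round and batch indices, and has the optimal regret $\widetilde\Theta(TB^{-1/(d+2)})$ with $B$ batches. They leave open whether classes with fewer near-optimal regions admit sharper tradeoffs. We ask:

> *How much of the memory needed for zooming can the clock replace?*

**Theorem 1.1** (Informal main theorem; see Theorem 3.1). *For zooming dimension zero and every $1\le B\le T$, the minimax regret with one bit is*

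$$
\widetilde\Theta\Big(TB^{-1/2}\ \vee\ T(BT)^{-\frac1{d+3}}\ \vee\ T^{1-\frac{2d+1}{d(d+4)}}\Big).
$$

The first term is what one would guess by replacing $d$ with $z=0$ in the rate of Lyu and Huang. The other two are limits of the clock, and they bring back the ambient dimension.

**Contributions.**

(i) **One-bit minimax regret.** We prove matching bounds for every dimension and batch budget. At $B=T$, the exponents in dimensions $1,2,3,4$ are $1/2,\ 3/5,\ 2/3,\ 23/32$. The lower bound also rules out zooming regret for every $z<(d-1)/2$.

(ii) **The value of the clock in bits.** We prove a lower bound for every memory size and match it from $\frac12\log_2T$ bits upward. For $d\ge5$ and target regret $\widetilde O(\sqrt T)$, adaptive boundaries save $(2-\frac1{d+1})\log_2T$ bits to leading order, and no more (Section 6).

### 1.1 Technique overview

**Lower bound: each location needs its own nodes.** Given its seed, a one-bit policy is a layered graph. Its at most $2BT$ nodes record a batch index, a starting time and a bit. There are about $r^{-d}$ possible locations for a peak of radius $r$, and each node is sensitive to essentially a constant number of them. By comparing two independent runs, we show that each location needs $\Omega(r^{-3})$ nodes. This gives $BT\gtrsim r^{-d-3}$.

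**Lower bound: advancing the batch index costs regret.** A layer has only $2T$ nodes, so its first actions typically miss the peak by about $T^{-1/d}$. A policy with regret $Tr$ can therefore afford only about $Tr\cdot T^{1/d}$ layers. Substituting this number for $B$ gives the third term.

**Upper bound: wait for a timetable.** The starting time stores a coarse location. The batch index cycles through the finer addresses, and the learner waits until the address it needs comes up. Many locations share one counter by taking turns. Competing peaks are remembered by names of $O(\log\log T)$ bits, and their locations are found again from fresh samples.

## 2 Related work

**Zooming with limited resources.** Feng et al. (2022) and Feng (2026) attain zooming regret with few batches and unrestricted memory. Zhu and Huang (2025) attain it with logarithmic memory. Their logarithmic space lower bound does not cover learners that store information in batch boundaries.

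**Joint memory and batch constraints.** The model is due to Huang et al. (2026), and the closest work is Lyu and Huang (2026). We use three of their ideas: counting the actions available at a round, contraction of two-state chains, and moving a bit into the length of a batch. Their one-bit lower bound uses a flat reference function and counts the batches along a run. Ours counts the nodes available to all runs.

**Finite-memory testing.** Time-varying finite-memory rules go back to Cover (1968). Braverman et al. (2021) found the threshold $n^{-1/3}$ for the bias that a small-width branching program can detect from $n$ coin flips. Our factor $r^{-3}$ reflects the same phenomenon. We need a version that weights individual nodes and can be summed over locations, and we prove it directly.

**Modular estimates and stable cuts.** Storing a value modulo the uncertainty of side information is a standard device in Wyner–Ziv coding (Wyner and Ziv, 1976). Cutting a list at an empty interval is related to threshold selection in replicable learning (Impagliazzo et al., 2022).

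## 3 Model and minimax regret

### 3.1 Policies and instances

Give $\mathcal X=[0,1]^d$ the sup norm. An instance assigns to each action $x$ a reward law on $[0,1]$ with mean $f(x)$, where $f$ is one-Lipschitz. Put $f^\star=\max f$ and $\Delta(x)=f^\star-f(x)$. The regret is $\sum_{t\le T}\Delta(A_t)$.

We use the policies of Lyu and Huang (2026). There is a public seed $\omega$, a state $M_t\in\{0,1\}^W$ initialized from the seed, and at most $B\le T$ nonempty batches. With $\tau_0=0$ and rewards $Y_t$,

$$
\tau_{b+1}=\psi_b(\omega,\tau_b,M_{\tau_b}),\quad
A_t=\phi_{b,t}(\omega,\tau_b,M_{\tau_b}),\quad
M_t=\mathcal U_{b,t}(\omega,M_{t-1},A_t,Y_t)
$$

for $\tau_b<t\le\tau_{b+1}$. The last permitted batch ends at $T$.

Write $w=2^W$. Given the seed, a *node* $(b,\tau,M)$ determines a batch's actions, updates and endpoint. Layer $b$ has at most $wT$ nodes.

Fix a known constant $\kappa\ge12^d$. The class $\mathcal F_z$ consists of the instances for which $\{\Delta\le u\}$ can be covered by $\kappa u^{-z}$ balls of radius $u$, for every $u\in(0,1]$. Let $\mathfrak R_T^z(B,W)$ be the minimax expected regret over $\mathcal F_z$.

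Put $\ell_T=\log(eT)$. Constants may depend on $d$ and $\kappa$, as may the powers of $\ell_T$ hidden by a tilde. Throughout, $T$ is sufficiently large.

### 3.2 Minimax regret bounds

**Theorem 3.1** (One-bit minimax regret). *Let*

$$
r_\star=B^{-1/2}\vee(BT)^{-\frac1{d+3}}\vee T^{-\frac{2d+1}{d(d+4)}}.
$$

*There are constants $c,C>0$ such that, for all $1\le B\le T$,*

$$
cTr_\star\le\mathfrak R_T^0(B,1)\le \ell_T^C\,Tr_\star .
$$

**Dominant terms.** Put $B_1=T^{2/(d+1)}$ and $B_2=T^{(d^2+3d+3)/(d(d+4))}$.

| Batch budget | Regret, up to logarithms | Limiting resource |
|---|---|---|
| $B\le B_1$ | $TB^{-1/2}$ | information per batch |
| $B_1\le B\le B_2$ | $T(BT)^{-1/(d+3)}$ | number of nodes |
| $B\ge B_2$ | $T^{1-(2d+1)/(d(d+4))}$ | regret of reaching the nodes |

We have $B_2<T$ exactly when $d\ge4$. In those dimensions, additional batches eventually stop helping although the regret is still far above $\sqrt T$.

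**Corollary 3.2** (Failure of zooming). *If*

$$
z<\frac{d-1}2\vee\frac{d^2-2}{2d+1},
$$

*then $\mathfrak R_T^z(B,1)$ exceeds $T^{(z+1)/(z+2)}$ by a fixed power of $T$, for every $B$.*

This follows from $\mathcal F_0\subseteq\mathcal F_z$ and $B\le T$.

## 4 Lower bounds

### 4.1 Single-peak hard family

Let $r=1/(4k)$ for an integer $k\ge1$. Tile $\mathcal X$ by $N=(4r)^{-d}$ cubes $Q_\xi$ with side $4r$ and centers $\xi$. Put $\xi_0=\xi-re_1$ and $\xi_1=\xi+re_1$. For $\theta\in[0,1]$, use Bernoulli rewards with mean

$$
f_{\xi,\theta}(x)=\frac12-\frac14(\|x-\xi\|-2r)_+
+\frac{1-\theta}4(r-\|x-\xi_0\|)_+
+\frac\theta4(r-\|x-\xi_1\|)_+ .
$$

These means are one-Lipschitz and lie in $[1/4,3/4]$. Their derivative in $\theta$ has absolute value at most $r/4$ and vanishes outside the interior of $Q_\xi$. For $\theta\in\{0,1\}$,

$$
\Delta(x)=\frac14\min\{r,\|x-\xi_\theta\|\}+\frac14(\|x-\xi\|-2r)_+
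\ \ge\ \frac{\|x-\xi_\theta\|}{12}. \tag{1}
$$

Hence these $2N$ instances belong to $\mathcal F_0$. Intermediate values of $\theta$ are used only for interpolation.

### 4.2 Counting sensitive nodes

Different locations have very different mean functions. It is therefore important that the weights in the next lemma do not depend on the means.

**Lemma 4.1** (Sensitivity of one batch). *Let $W=1$, and fix a seed and a node. There are weights $\pi_t\ge0$ on the rounds of its batch, with sum at most $44$, such that the following holds. If the rewards are independent Bernoulli variables with any means $\mu_t\in[1/4,3/4]$, and $q$ is the probability that the final bit is one, then*

$$
|\partial q/\partial\mu_t|\le\pi_t\,[q(1-q)]^{2/3}.
$$

Now consider a walk from a fixed root in a finite layered graph. A nonterminal node $i$ leads to a node $i^1$ of the next layer with probability $q_i$, and to a node $i^0$ of that layer otherwise. Terminal nodes have values in $\{0,1\}$. Let $p_i$ be the probability of visiting $i$, and $V_i$ the expected terminal value from $i$. Put $\sigma_i=q_i(1-q_i)$ and $\delta_i=|V_{i^1}-V_{i^0}|$.

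**Lemma 4.2** (Variance and collision bounds). *Summing over nonterminal nodes,*

$$
\sum_ip_i\sigma_i\delta_i^2\le1,\qquad \sum_ip_i^2\sigma_i\delta_i\le1 .
$$

**Lemma 4.3** (Resources needed at accuracy $r$). *Suppose a policy has expected regret at most $Tr/240$ on each of the $2N$ hard instances. Put*

$$
b_0=\min\{B,\lceil200\,Tr(wT)^{1/d}\rceil\}.
$$

*Then $r^{-2}\le T$ and $r^{-d}\le CwTb_0$. If $W=1$, then also*

$$
r^{-2}\le CB,\qquad r^{-d-3}\le CTb_0. \tag{2}
$$

*Proof sketch.* Low regret forces the policy to finish within $b_0$ batches most of the time. Its action at a random round must also distinguish $\theta=0$ from $\theta=1$. Lemmas 4.1 and 4.2, combined by Hölder's inequality, bound the average distinguishing advantage by $O(r(Tb_0/N)^{1/3})$. Appendix A proves all three lemmas. ∎

**Completing the lower bound.** Take any one of the three terms of $r_\star$. Choose $r=1/(4k)$ within a factor two of a sufficiently small constant times that term.

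- The first term violates $r^{-2}\le CB$.
- The second violates $r^{-d-3}\le CTb_0$, because $b_0\le B$.
- For the third, $b_0\le C'rT^{1+1/d}$. Then (2) requires $r^{-d-4}\le C''T^{2+1/d}$, which fails.

In each case, every policy has regret above $Tr/240$ on some hard instance. This proves the lower bound in Theorem 3.1.

## 5 Upper bounds

Fix a dyadic accuracy $r\in[T^{-1/2},1/2]$. We first describe a search that holds only one location at a time, then implement it in the clock.

### 5.1 A search with short names

**Levels.** Let $J$ be a power of two larger than $7^d\kappa$, and put $\eta=1/(3(d+1)J^2)$. Start with $u_0=1$. While $u_j>r$, define

$$
\lambda_j=u_j/r,\qquad K_j=2^{\lceil\eta\log_2\lambda_j\rceil},\qquad u_{j+1}=u_j/K_j .
$$

Since $\log\lambda_{j+1}\le(1-\eta)\log\lambda_j$, this ends at $u_h=r$ with $h=O(\log\ell_T)$.

A *level-$j$ cell* is a dyadic cube $v$ of side $u_j$, with midpoint $x_v$. Its *subcells* are the $K_j^d$ cells of level $j+1$ inside it. Call $v$ *good* if $\Delta(x_v)\le3u_j$. A ball of radius $3u_j$ contains at most $7^d$ level-$j$ midpoints, so each level has fewer than $J$ good cells.

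**Scans.** Put $\varepsilon_j=u_{j+1}/(16J)$, and let $n_j$ be the least power of two above $8\ell_T\varepsilon_j^{-2}$. A *scan* of a level-$j$ cell pulls the midpoint of each subcell $n_j$ times. Each reward is rounded to a bit with the same mean, using a fresh coordinate of the seed.

If a subcell's bits sum to $S$, its estimate is $\varepsilon_j\lfloor S/(n_j\varepsilon_j)\rfloor$. It is *accurate* if it is within $2\varepsilon_j$ of the mean at the midpoint.

Estimates are stored only modulo $8u_j$. Two residues are compared through their difference in $[-4u_j,4u_j)$. The scan outputs the $J$ best subcells, or all of them if there are fewer. It gives their residues and their positions relative to the scanned cell.

**Stages and names.** Let $\mathcal L_0=\{\mathcal X\}$, with the empty name. Stage $j<h$ scans every cell of $\mathcal L_j$. Let $F$ be the largest estimate. Divide $[F-2u_{j+1},F-u_{j+1})$ into $J$ equal half-open intervals, and choose one containing no estimate. The subcells with estimates above that interval form $\mathcal L_{j+1}$.

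Suppose $k$ subcells of $v$ are kept. Each is named by appending to the name of $v$ the number $k$ and its lexicographic rank among these $k$ subcells.

**Lemma 5.1** (Names can be decoded). *If all estimates are accurate, each stage can be carried out from its scan outputs. Every $\mathcal L_j$ consists of good cells, one of which contains a maximizer. Any later scan of $v\in\mathcal L_j$, together with the name of a kept subcell, identifies that subcell.*

The learner stores names instead of locations. Its *tag* consists of the stage, the list of names, the index of the name being processed, and the outputs already collected for listed cells in this stage.

**Lemma 5.2** (Sizes). *The tags of stages $j,\dots,h$ take $\widetilde O(\lambda_j^{1/3})$ values in total. A level-$j$ scan has $O(\lambda_j^{1/3})$ possible outputs. It can be run with one pull per step and an integer state in an interval of length $\widetilde O(\lambda_j^{1/3}/u_j)$. The state decreases by at most a prescribed integer $g(t)\ge0$ at step $t$, where*

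$$
\sum_t(1+g(t))=\widetilde O(\lambda_j^{1/3}/u_j^2).
$$

### 5.2 Recovering a cell from a timetable

To process a name in stage $j'<h$, the learner makes *passes* $j=0,\dots,j'$. Pass $j$ ends by scanning its *target* $v$, the level-$j$ ancestor of the named cell. For $j<j'$, that scan reveals the next target. In stage $h$, the learner makes passes $0,\dots,h-1$ for one name. It then plays the midpoint of the revealed cell until the horizon.

The target is known just before its pass begins, but there may be no room to keep it. Given a capacity $G_j\ge1$, let $s_j$ be the smallest dyadic number with $s_j\ge u_j$ and $s_j^{-d}\le G_j$. The pass keeps only the ancestor $P$ of $v$ with side $s_j$. Then $\Delta(x_P)\le4s_j$, and

$$
s_j>u_j\quad\Longrightarrow\quad s_j<2G_j^{-1/d}\ \text{ and }\ u_j^{-d}>G_j. \tag{3}
$$

The pass descends the dyadic chain from $P$ to $v$. At a cube $Q\ne v$ on this chain, let $i<j$ satisfy $u_{i+1}<\operatorname{side}(Q)\le u_i$. The learner scans the level-$i$ ancestor of $Q$. By Lemma 5.1, this reveals the level-$(i+1)$ ancestor of $v$, and hence the next cube on the chain.

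Relative to $P$, a dyadic cube of side at least $u_j$ has an address, a word over $2^d$ letters. There are at most $2(s_j/u_j)^d$ addresses. A public *timetable* lists them in depth-first preorder, gives each a slot, and repeats. The scan for $Q$ takes place in the slot of its address.

Between scans the learner *sleeps* and plays $x_P$. It remembers only the tag, $P$, and an *alarm*, which is the length and last letter of the next address. This suffices: after an address $a$, the first address of length $|a|+1$ ending in $e$ is $ae$. The initial alarm requests the empty address.

There are $O(h^2)$ passes, each with $O(\ell_T)$ scans.

### 5.3 Implementation with one bit

A *clock program* has $H\ge2$ modes, numbered from zero. Mode $j$ has states $0,\dots,Z_j-1$ and prescribed integer drifts $g_j(t)\ge0$.

At step $t$, the program pulls an action determined by $t$, its mode $j$ and its state $y$, and observes the rounded reward. Using these and the observed bit, it chooses a *holding action* and one of three moves:

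- *slide* to a state $y'\ge y-g_j(t)$ of the same mode;
- *jump* to any state of any mode $j'$;
- *stop* and play the holding action until the horizon.

**Lemma 5.3** (Clock simulation). *A one-bit policy can simulate each step with two batches. A slide takes $H(1+g_j(t)+y'-y)$ rounds, and a jump takes at most $HZ_{j'}+1$. Every round of a step after the first plays the holding action.*

We use one mode for each pass level and take $G_j=T\lambda_j^{-4/3}$. Giving every possible $P$ its own counter would use too many states, so groups of them share a counter.

**Lemma 5.4** (Fixed-accuracy bound). *There is a one-bit policy which, on every instance of $\mathcal F_0$ and with probability at least $1-1/T$, uses $\widetilde O(r^{-2}+r^{-d-3}/T)$ batches and has regret*

$$
\widetilde O\big(Tr+r^{-d-2}/T+r^{-d-3}T^{-1-1/d}\big).
$$

Appendix B proves Lemmas 5.1–5.4.

**Completing the upper bound.** Round $\ell_T^Cr_\star$ up to a dyadic number $r$, with $C$ sufficiently large. If $r>1/2$, a fixed action suffices. Otherwise, the batch bound of Lemma 5.4 is at most $B$. We enforce the budget on the exceptional event by extending the last permitted batch to $T$. That event contributes at most one to the expected regret.

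The second regret term is at most $Tr$ because $r^{-d-3}\le BT\le T^2$. The third is at most $Tr$ because $r^{-d-4}\le T^{2+1/d}$. This proves Theorem 3.1.

## 6 Minimax regret with logarithmic memory

With enough memory, an entire scan fits inside one batch. The factor $r^{-3}$ disappears, while both limits of the clock remain.

**Theorem 6.1.** *For $w=2^W$, put*

$$
\bar r=T^{-1/2}\vee(wBT)^{-1/d}\vee T^{-\frac1{d+1}}(wT)^{-1/d}.
$$

*For all $B$ and $W$, we have $\mathfrak R_T^0(B,W)\ge cT\bar r$. If $w\ge\sqrt T$ and $B\ge\ell_T^C$, then $\mathfrak R_T^0(B,W)\le\ell_T^C\,T\bar r$.*

**Corollary 6.2** (Memory needed for square-root regret). *Let $d\ge5$, $B=T$ and $W=\lfloor a\log_2T\rfloor$ for a fixed $a\ge0$. Regret $\widetilde O(\sqrt T)$ is attainable on $\mathcal F_0$ if and only if*

$$
a\ge\frac d2-2+\frac1{d+1}.
$$

*With boundaries fixed in advance, it is attainable if and only if $a\ge d/2$.*

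The upper bounds here use the fact that the model's update map sees the current action. Appendix C gives the proofs.

## 7 Conclusion

On the full Lipschitz class, the statistically attainable accuracy is coarse enough for the clock to hold everything the learner needs. Sharp peaks allow finer accuracy, and the clock then becomes the bottleneck in every dimension $d\ge2$.

Two ranges remain open. For $0<z<d$, we have not matched the one-bit lower bound, so we do not know whether the threshold in Corollary 3.2 is sharp. For $2\le W<\frac12\log_2T$, our bounds do not match in general.

## References

- M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- T. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control*, 1968.
- Y. Feng. Dimension-adaptive batched Lipschitz narrowing without knowing the zooming dimension. arXiv:2609.05214, 2026.
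- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- Z. Lyu and Z. Huang. Memory–batch trade-offs in Lipschitz bandits. arXiv:2608.07922, 2026.
- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.
- X. Zhu and Z. Huang. Lipschitz bandits in optimal space. *ICLR*, 2025.

## A Lower-bound proofs

### A.1 One batch and two runs

*Proof of Lemma 4.1.* Call a round informative if its update depends on the reward for at least one value of the current bit. Let $q^{(y)}$ be the probability of a final one given $Y_t=y$. Then $\partial q/\partial\mu_t=q^{(1)}-q^{(0)}$. This is zero at an uninformative round, where we set $\pi_t=0$.

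Each round has a two-state transition matrix. It multiplies a difference between two probabilities of state one by the difference between its two probabilities of moving to state one. This factor is at most one in absolute value. At an informative round it is at most $3/4$, since one of the two probabilities lies in $[1/4,3/4]$. Thus, if $k$ informative rounds follow $t$,

$$
|q^{(1)}-q^{(0)}|\le(3/4)^k .
$$

Since $q=\mu_tq^{(1)}+(1-\mu_t)q^{(0)}$, we also have

$$
|q^{(1)}-q^{(0)}|\le4\min\{q,1-q\}\le8q(1-q).
$$

Take the geometric mean of these bounds with exponents $1/3$ and $2/3$. This gives the claim with $\pi_t=4(3/4)^{k/3}$. Distinct informative rounds have distinct $k$, so the weights sum to less than $44$. ∎

*Proof of Lemma 4.2.* Let $X_b$ be the value $V_i$ at the node occupied after $b$ steps, frozen at termination. This is a martingale in $[0,1]$. Its conditional variance at node $i$ is $\sigma_i\delta_i^2$, which proves the first bound.

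Let $X'_b$ come from an independent walk. Then $|X_b-X'_b|$ is a submartingale in $[0,1]$. Each node belongs to a single layer, so both walks occupy $i$ simultaneously with probability $p_i^2$. On that event the submartingale is zero, and its expected increment is $2\sigma_i\delta_i$. All other expected increments are nonnegative. Summing proves the second bound. ∎

### A.2 Proof of Lemma 4.3

Draw $\xi$ and $\theta\in\{0,1\}$ uniformly and independently of the seed. Let $\widehat B$ be the number of batches used.

**Few batches are affordable.** We claim that $\mathbb P(\widehat B>b_0)\le1/10$. This is immediate if $b_0=B$. Otherwise, put $s=(wT)^{-1/d}/200$. Then $b_0=\lceil Tr/s\rceil<T$, so $r<s$.

Fix the seed and a layer. Its nodes have at most $wT$ first actions. If the peak $\xi_\theta$ is within $s$ of one of them, then $Q_\xi$ lies in the ball of radius $s+4r$ about that action. By comparing volumes, this has probability at most $wT(10s)^d\le1/20$.

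In all other cases, (1) shows that playing a batch in this layer costs at least $s/12$. Summing over the first $b_0$ layers gives

$$
\frac{Tr}{240}\ge\frac{sb_0}{12}\Big(\mathbb P(\widehat B>b_0)-\frac1{20}\Big).
$$

Since $sb_0\ge Tr$, the claim follows.

**Low regret gives a test.** For a fixed seed and round $t$, let $\Phi(\xi,\theta)$ be the probability under $f_{\xi,\theta}$ that round $t$ lies in the first $b_0$ batches and $\|A_t-\xi_1\|<r$. Let $\overline{\mathbb E}$ average over the seed, $\xi$ and a uniform $t\le T$.

By (1), actions in this open ball have gap $r/4$ when $\theta=0$. Actions outside it have gap at least $r/4$ when $\theta=1$. Also $\mathbb P(\widehat B>b_0\mid\theta=1)\le1/5$. Hence

$$
\overline{\mathbb E}[\Phi(\xi,1)-\Phi(\xi,0)]\ge1-\frac15-\frac2{60}>\frac12. \tag{4}
$$

**Any memory size.** The relative entropy between the two interaction laws for a given $\xi$ is at most $T\cdot\frac{16}3(r/4)^2$. Pinsker's inequality and (4) give $Tr^2\ge1$.

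Given the seed and $t$, the first $b_0$ layers provide at most $wTb_0$ actions for round $t$. The open balls about the points $\xi_1$ are disjoint. So $\Phi(\xi,1)$ is nonzero for at most $wTb_0$ centers, and (4) gives $N\le2wTb_0$.

**One bit.** Fix the seed and $t$. A node in a layer below $b_0$ is terminal if its batch contains round $t$, and its value is $\mathbf 1\{\|A_t-\xi_1\|<r\}$. Nodes in layer $b_0$ are terminal with value zero. There are at most $2Tb_0$ nonterminal nodes, and the expected terminal value is $\Phi(\xi,\theta)$.

Let $\pi_i(\xi)$ be the total weight, from Lemma 4.1, of the rounds of node $i$ whose actions lie in the interior of $Q_\xi$. These weights do not depend on $\theta$, and $\sum_\xi\pi_i(\xi)\le44$. Moreover,

$$
|\partial_\theta q_i|\le\tfrac r4\,\pi_i(\xi)\,\sigma_i^{2/3}.
$$

Each node is visited at most once, so $|\partial\Phi/\partial q_i|=p_i\delta_i$. Hölder's inequality and Lemma 4.2 give, for every $\theta\in[0,1]$,

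$$
|\partial_\theta\Phi|
\le\frac r4\sum_i(p_i\sigma_i\delta_i^2)^{1/3}(p_i^2\sigma_i\delta_i)^{1/3}\pi_i(\xi)
\le\frac r4\Big(\sum_i\pi_i(\xi)^3\Big)^{1/3}.
$$

Integrate in $\theta$ and average. Concavity of the cube root and (4) yield

$$
\frac12\le\frac r4\Big(\frac{44^3\cdot2Tb_0}{N}\Big)^{1/3},
$$

which gives $r^{-d-3}\le CTb_0$.

Finally, $\sigma_i^{2/3}\le\sigma_i^{1/2}$ and $\sum_ip_i\le B$. Cauchy–Schwarz therefore gives

$$
|\partial_\theta\Phi|\le11r\sum_ip_i\sigma_i^{1/2}\delta_i\le11r\sqrt B .
$$

Together with (4), this proves $r^{-2}\le CB$. ∎

## B Upper-bound constructions

At most $T$ estimates are started before the horizon. Each uses fresh samples of an action fixed at its start. By Hoeffding's inequality, with probability at least $1-1/T$, every completed estimate has sampling error at most $\varepsilon_j/2$. Rounding adds at most $\varepsilon_j$, so all these estimates are accurate. We work on this event.

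If a rule is undefined on another path, the policy stops at a fixed action. Truncation at the horizon can only reduce the regret and batch counts below.

### B.1 Names and scans

*Proof of Lemma 5.1.* The root is good. Suppose the claims about $\mathcal L_j$ hold, and write $u'=u_{j+1}$ and $\varepsilon=\varepsilon_j$.

Subcells of good cells have midpoint gaps in $[0,7u_j/2]$. Their estimates therefore differ by less than $4u_j$. The residues determine all these differences exactly, including differences between subcells of different parents.

A subcell containing a maximizer has estimate at least $f^\star-u'/2-2\varepsilon$. Thus

$$
f^\star-u'/2-2\varepsilon\le F\le f^\star+2\varepsilon,
$$

and that subcell has estimate at least $F-u'$. Any subcell with estimate at least $F-2u'$ has gap at most $5u'/2+4\varepsilon\le3u'$, so it is good.

There are fewer than $J$ such subcells. All of them appear in the scan outputs, and one of the $J$ intervals is empty. The kept cells are good and include the one containing a maximizer.

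The empty interval has length $16\varepsilon$. The mean of a kept subcell therefore exceeds that of a discarded one by at least $12\varepsilon$. In every accurate scan of $v$, its $k$ kept subcells are consequently the best $k$. The rank recorded in the name selects the right one. ∎

*Proof of Lemma 5.2.* A residue has $8u_j/\varepsilon_j=128JK_j$ values. A list of at most $J$ subcells with residues thus has $O(K_j^{(d+1)J})$ values. There are at most $J^{2h}=\ell_T^{O(1)}$ names at each level. Since $K_j$ is nonincreasing in $j$, the tags of stages at least $j$ number

$$
\widetilde O\big(K_j^{(d+1)J^2}\big)=\widetilde O(\lambda_j^{1/3}).
$$

Put $m=8u_jn_j=\widetilde O(K_j^2/u_j)$. The residue of an estimate is determined by $S\bmod m$. Keep a counter in $[0,2m)$, reduce it modulo $m$ after every $m$ pulls, and reset it after each subcell. Encode the state as $2m$ times the index of the current best list, plus the counter. The number of states is

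$$
L=\widetilde O\big(K_j^{(d+1)J+2}/u_j\big).
$$

The state can decrease only at a reduction or at the end of a subcell. There are at most $K_j^d(n_j/m+1)\le2K_j^d/u_j$ such steps. Put $g=L$ at these steps and $g=0$ elsewhere. Then

$$
\sum_t(1+g(t))\le K_j^dn_j+2K_j^dL/u_j .
$$

Every power of $K_j$ in these bounds has exponent at most $(d+1)J^2$, so it is $O(\lambda_j^{1/3})$. ∎

### B.2 Clock simulation

*Proof of Lemma 5.3.* Put $O_j(t)=\sum_{t'<t}(1+g_j(t'))$. At the start $\tau$ of batch $2t$, maintain

$$
\tau\equiv j+H\big(y+O_j(t)\big)\pmod{HZ_j}.
$$

The program starts in mode zero, and a constant shift of $O_0$ makes the relation hold initially. The residue of $\tau$ modulo $H$ gives $j$, and the relation then gives $y$.

Batch $2t$ has one round and stores the rounded reward. Batch $2t+1$ recovers $(j,y)$ from its starting time minus one, reads the bit, and plays the holding action.

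For a slide, the stated total length is at least $H\ge2$ and preserves the relation. For a jump, take the least total length of at least two that establishes the new relation. Each length is known when its batch starts. ∎

### B.3 Proof of Lemma 5.4

Use $H=h+1$, and run pass $j$ in mode $j$. Write $u=u_j$, $\lambda=\lambda_j$, $s=s_j$ and $G=T\lambda^{-4/3}$. We have $\lambda\le1/r\le Tr$, and in particular $G\ge1$.

The state and duration bounds of Lemma 5.2 increase with the level. So we can choose an integer $L=\widetilde\Theta(\lambda^{1/3}/u)$ that bounds the number of states of every scan used in this pass.

**Sharing counters.** Divide the $s^{-d}$ possible cubes $P$ into groups of size

$$
k=\lceil s^{-d}L/G\rceil\le L,
$$

with one possibly smaller group. There are at most $G/L+1$ groups.

For each tag and group, reserve a block of consecutive states. It contains $L$ working states, and one sleeping state for each group member and alarm. A block has length $\widetilde O(L)$. Hence

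$$
Z_j=\widetilde O\big(\lambda^{1/3}(G+L)\big)=\widetilde O(T/\lambda). \tag{5}
$$

A cycle consists of $k$ consecutive copies of the address list. Copy $i$ is reserved for member $i$ of every group. In a working state, the block and the step index therefore determine the tag, $P$ and the current address.

A slot consists of an entry step, the steps of a scan, and an exit step. The level of that scan depends only on the length of the address, so the schedule is public. The drift equals the block length at entry and exit. At scan steps it is the value given by Lemma 5.2.

At entry, a sleeping state whose copy and alarm match slides to the initial working state. At all other times, sleeping states stay in place. At exit, a working state slides to the sleeping state with the next alarm. If its pass is complete, it instead jumps to the initial sleeping state of the next pass, or stops. All slides stay within one block and respect the drifts.

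**Batch count.** The sum of $1+g_j(t)$ over a slot is $\widetilde O(\lambda^{1/3}/u^2)$. By (3), the number of slots in a cycle is at most

$$
2k(s/u)^d=O(1+u^{-d}L/G).
$$

So the sum of $1+g_j(t)$ over a cycle is

$$
D_j=\widetilde O\Big(\frac{\lambda^{1/3}}{u^2}\Big(1+\frac{u^{-d}L}G\Big)\Big)
=\widetilde O\Big(\frac{\lambda^{1/3}}{u^2}+\frac{\lambda^2u^{-d-3}}T\Big). \tag{6}
$$

A pass finishes within two cycles. Substituting $u=\lambda r$ and summing over the $O(h^2)$ passes gives the stated number of batches.

**Regret of scans.** During a level-$i$ scan, hold the midpoint of the scanned cell. That cell is good, so every action played has gap at most $4u_i$. The slide lengths telescope to $\widetilde O(\lambda_i^{1/3}/u_i^2)$ rounds. Each scan costs $\widetilde O(1/r)=\widetilde O(Tr)$.

**Regret of jumps.** During the jump into pass $j$, hold the midpoint of its target. The target is the root or has just been revealed by the preceding scan. By (5), the jump costs $\widetilde O(Z_ju)=\widetilde O(Tr)$.

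**Regret of sleeping.** Play $x_P$ during sleeping steps and during entry and exit slides. These steps cost $\widetilde O(D_js)$ in a pass. If $s=u$, then (6) gives

$$
D_js=\widetilde O\big(1/r+r^{-d-2}/T\big).
$$

If $s>u$, then (3) shows that the second term of (6) dominates and that $s<2\lambda^{4/(3d)}T^{-1/d}$. Since $2+4/(3d)\le d+3$,

$$
D_js=\widetilde O\big(r^{-d-3}T^{-1-1/d}\big).
$$

The final action has gap at most $3r$. Summing over the polylogarithmically many passes and scans proves the lemma. ∎

## C Proofs for logarithmic memory

*Proof of Theorem 6.1.* **Lower bound.** Choose $r=1/(4k)$ within a factor two of a small constant times one of the terms of $\bar r$, and apply Lemma 4.3. The first term violates $r^{-2}\le T$. The second violates $r^{-d}\le CwTB$. For the third, $b_0\le C'Tr(wT)^{1/d}$, so the lemma requires $r^{-d-1}\le C''T(wT)^{1+1/d}$, which also fails.

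**Freeing the memory within a batch.** For the upper bound, round $\ell_T^C\bar r$ up to a dyadic number $r$. We may assume $r\le1/2$.

There are finitely many nodes. Perturb their actions by at most $r/(32J)$ so that distinct nodes use disjoint sets of actions. This adds $O(Tr)$ regret. It adds at most $\varepsilon_j/2$ to the error of an estimate, so the estimates remain accurate.

The update map can now recover the starting node from $A_t$. The whole memory is therefore available as workspace during a batch. At the last round, it can be overwritten by any function of the starting node and the scan output. A scan needs $\widetilde O(1/r)\le w$ states, so it fits in one batch.

**Encoding a pass.** Run the search of Sections 5.1–5.2 with one batch per slot. A sleeping batch has one round. At boundaries in pass $j$, the memory holds $j$, the tag and the alarm. After the last scan of the pass, it also holds a completion flag and the scan output.

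By Lemma 5.2, these take $\widetilde O(\lambda_j^{2/3})$ values. After dividing the $w$ memory states equally among the pass levels, there is room for a further register with $E_j=\widetilde\Omega(w\lambda_j^{-2/3})$ values, where $E_j\ge1$.

Put $Z_j=\lceil T/\lambda_j\rceil$ and

$$
G_j=E_jZ_j=\widetilde\Omega\big(wT\lambda_j^{-5/3}\big).
$$

Write the index of $P$ as a pair. Store one component in the register and the other as

$$
(\tau_b-b-\Sigma)\bmod Z_j .
$$

Here $\Sigma$ sums the length minus one of each scan completed in this pass. It is determined by $j$, the length in the alarm and the completion flag. Sleeping batches and scans preserve the encoded residue.

The batch after the last scan recovers the target from $P$ and the preceding slot. It holds the midpoint of the next target, of level $j'$, and sets the next residue in at most $Z_{j'}$ rounds. As in Appendix B.3, scans and these jumps cost $\widetilde O(Tr)$ in total.

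**Sleeping costs.** If $s_j=u_j$, the timetable has one address and there is no sleeping. This always holds for $d\le2$, since $Z_j\ge1/(ru_j)\ge u_j^{-2}$.

Otherwise $d\ge3$. By (3), the pass uses

$$
O(u_j^{-d}/G_j)=\widetilde O\big(r^{-d}/(wT)\big)
$$

batches, and its sleeping regret is

$$
O\big(u_j^{-d}G_j^{-1-1/d}\big)=\widetilde O\big(r^{-d}(wT)^{-1-1/d}\big).
$$

Both estimates use $\frac53(1+1/d)\le d$. Our choice of $r$, together with $B\ge\ell_T^C$, makes the total number of batches at most $B$ and the regret $\widetilde O(Tr)$. The exceptional event is handled as in Section 5.3. ∎

*Proof of Corollary 6.2.* The third term of $\bar r$ is $O(T^{-1/2})$ exactly when $a\ge d/2-2+1/(d+1)$. For smaller $a$, it is polynomially larger. At or above this threshold, the second term is also $O(T^{-1/2})$, and $d\ge5$ gives $a>1/2$. Theorem 6.1 therefore proves the claim for adaptive boundaries.

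With fixed boundaries, a round has at most $w$ possible actions given the seed. Inequality (4) then gives $N\le2w$, so the regret is $\Omega(Tw^{-1/d})$. This proves that $a\ge d/2$ is necessary.

Conversely, let $a\ge d/2$ and $r\asymp\ell_T^CT^{-1/2}$. Use the construction above with $Z_j=1$. We have $E_j\ge u_j^{-d}$, so each pass consists of one scan and a one-round batch. Pad each stage $j<h$ to $J$ names by repeating a name and ignoring the repeated outputs. All batch lengths are now prescribed, and we keep them on inaccurate paths as well. The regret is $\widetilde O(\sqrt T)$. ∎
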